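# A short proof of strong convergence for a shrinking projection method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
Gu and Lu studied a shrinking projection method for finding a point that is at once a fixed point of a nonexpansive mapping, a solution of a Lipschitz monotone variational inequality, and a zero of the sum of an inverse-strongly monotone mapping and a maximal monotone operator. They proved strong convergence when such a point exists and the parameters satisfy the usual uniform bounds. We derive their theorem in full from one descent inequality and the completeness of the space, without using the weak topology. The same proof covers continuous quasi-nonexpansive mappings and Lipschitz pseudomonotone variational inequalities.

**MSC:** 47H05; 47H09; 47J25; 90C33

**Keywords:** shrinking projection; extragradient method; forward-backward method; fixed point; variational inequality

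## 1 Introduction and preliminaries

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. We write $\operatorname{Proj}_Kx$ for the point of a set $K$ nearest to $x$, whenever there is exactly one such point.

A mapping $S:C\to C$, with fixed point set $F(S)$, is *nonexpansive* if
$$\|Sx-Sy\|\le\|x-y\|,\quad\forall x,y\in C.$$
It is *quasi-nonexpansive* if $F(S)\neq\emptyset$ and this inequality holds whenever $y\in F(S)$.

A mapping $B:C\to H$ is *$\beta$-inverse-strongly monotone*, where $\beta>0$, if
$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2,\quad\forall x,y\in C.$$
By the Cauchy–Schwarz inequality, such a mapping is $1/\beta$-Lipschitz continuous.

A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$. The solution set of its variational inequality is
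$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,w-x\rangle\ge0,\ \forall w\in C\}.$$

An operator $M:H\rightrightarrows H$, with domain $D(M)$, is *monotone* if $\langle x^*-w^*,x-w\rangle\ge0$ whenever $x^*\in Mx$ and $w^*\in Mw$. It is *maximal monotone* if, in addition, every pair $(x,x^*)$ satisfying this inequality for all $(w,w^*)\in\operatorname{Graph}(M)$ belongs to $\operatorname{Graph}(M)$.

The shrinking projection method is due to Takahashi, Takeuchi, and Kubota [1], and the extragradient method to Korpelevich [2]. Nadezhkina and Takahashi [3] combined extragradient steps with hybrid projections. Gu and Lu [4, Theorem 2.1] included a forward-backward step in order to approximate a point of $F(S)\cap(B+M)^{-1}(0)\cap\mathrm{VI}(C,A)$; see also Wu and Liu [5] for strict pseudocontractions. The proof in [4] shows that several residuals vanish, identifies the weak cluster points, and obtains norm convergence last. The general convergence principles of Bauschke and Combettes [6] and Chancelier [7] also work through weak cluster points.

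It is known that, for shrinking projections, norm convergence can be proved first. Qin, Cho, and Kang [8], among others, do so by a Cauchy argument. Kimura and Takahashi [9] do so through Mosco convergence. It is also known that forward-backward and extragradient steps admit a common descent estimate, which Svaiter [10] obtains from enlargements of monotone operators.

This paper gives a short proof of the theorem of Gu and Lu. We borrow the Cauchy argument as in [8], the extragradient estimate of [2, 3], and a completion of the square due to Monteiro and Svaiter [10, Lemma 2.8]. Our contribution is to reduce the whole proof to the three inequalities that define the inner steps. Inserted into one identity, they control all the residuals together. In the limit, two of them become the inclusion and the variational inequality to be solved.

We need only the two classical facts that make the iteration meaningful.

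**Lemma 1.1** (Projection theorem) *Let $K\subset H$ be nonempty, closed, and convex, and let $x\in H$. Then $\bar x=\operatorname{Proj}_Kx$ exists, and*
$$\langle x-\bar x,\bar x-w\rangle\ge0,\quad\forall w\in K.\tag{1.1}$$

Expanding $\|(x-\bar x)+(\bar x-w)\|^2$, we may rewrite (1.1) as
$$\|x-\bar x\|^2+\|\bar x-w\|^2\le\|x-w\|^2,\quad\forall w\in K.\tag{1.2}$$

**Lemma 1.2** (Minty [11]) *Let $M$ be maximal monotone and $s>0$. For each $x\in H$ there is exactly one $v\in D(M)$ with $x-v\in sMv$. It is denoted by $J_sx=(I+sM)^{-1}x$.*

## 2 Main results

The following is [4, Theorem 2.1], with names given to the intermediate points.

**Theorem 2.1** *Let $S:C\to C$ be nonexpansive, $A:C\to H$ monotone and $\alpha$-Lipschitz continuous, $B:C\to H$ $\beta$-inverse-strongly monotone, and $M:H\rightrightarrows H$ maximal monotone with $D(M)\subset C$. Suppose that*
$$\mathcal F:=F(S)\cap(B+M)^{-1}(0)\cap\mathrm{VI}(C,A)\ne\emptyset.$$
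*Starting from $x_1\in C$ and $C_1=C$, define for $n\ge1$*
$$\begin{cases}
v_n=J_{s_n}(x_n-s_nBx_n),\\
z_n=\operatorname{Proj}_C(v_n-r_nAv_n),\\
u_n=\operatorname{Proj}_C(v_n-r_nAz_n),\\
y_n=\alpha_nx_n+(1-\alpha_n)Su_n,\\
C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\\
x_{n+1}=\operatorname{Proj}_{C_{n+1}}x_1,
\end{cases}\tag{2.1}$$
*where, for some constants $a,b,c,d,e$,*

(a) $0<a\le r_n\le b<1/\alpha$;

(b) $0<c\le s_n\le d<2\beta$;

(c) $0\le\alpha_n\le e<1$.

*Then $\{x_n\}$ is well defined and converges strongly to $\operatorname{Proj}_{\mathcal F}x_1$.*

*Proof* **Step 1: a descent inequality.** Suppose that $x_n\in C$ has been constructed. Then $v_n,z_n,u_n\in C$ and $(x_n-v_n)/s_n-Bx_n\in Mv_n$. The monotonicity of $M$ and (1.1) give
$$\langle x_n-v_n,v_n-w\rangle\ge s_n\langle Bx_n+w^*,v_n-w\rangle,\quad\forall(w,w^*)\in\operatorname{Graph}(M),\tag{2.2}$$
$$\langle v_n-z_n,z_n-w\rangle\ge r_n\langle Av_n,z_n-w\rangle,\quad\forall w\in C,\tag{2.3}$$
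$$\langle v_n-u_n,u_n-w\rangle\ge r_n\langle Az_n,u_n-w\rangle,\quad\forall w\in C.\tag{2.4}$$
Fix $p\in\mathcal F$, set
$$\Delta_n=\|x_n-v_n\|^2+\|v_n-z_n\|^2+\|z_n-u_n\|^2,$$
and drop the index $n$ for the moment. Expanding in turn $\|x-p\|^2$ about $v$, $\|v-p\|^2$ about $u$, and $\|v-u\|^2$ about $z$ yields
$$\|x-p\|^2-\|u-p\|^2=\Delta+2\langle x-v,v-p\rangle+2\langle v-z,z-u\rangle+2\langle v-u,u-p\rangle.\tag{2.5}$$

The three inner products are the left sides of (2.2) with $(w,w^*)=(p,-Bp)$, of (2.3) with $w=u$, and of (2.4) with $w=p$. Writing $g=Bx-Bp$, we therefore have
$$\begin{aligned}
\langle x-v,v-p\rangle&\ge s\langle g,x-p\rangle-s\langle g,x-v\rangle\\
&\ge s\bigl(\beta\|g\|^2-\|g\|\|x-v\|\bigr)\ge-\frac{s}{4\beta}\|x-v\|^2.
\end{aligned}\tag{2.6}$$
Since $A$ is $\alpha$-Lipschitz and $\langle Az,z-p\rangle\ge\langle Ap,z-p\rangle\ge0$, we also have
$$\begin{aligned}
\langle v-z,z-u\rangle+\langle v-u,u-p\rangle&\ge r\langle Av-Az,z-u\rangle+r\langle Az,z-p\rangle\\
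&\ge-\frac{r\alpha}{2}\bigl(\|v-z\|^2+\|z-u\|^2\bigr).
\end{aligned}\tag{2.7}$$
Thus the right side of (2.5) is at least $(1-\theta)\Delta$, where $\theta=\max\{d/(2\beta),b\alpha\}<1$. By $\|Su_n-p\|\le\|u_n-p\|$ and the convexity of $\|\cdot\|^2$,
$$\begin{aligned}
\|y_n-p\|^2&\le\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|u_n-p\|^2\\
&\le\|x_n-p\|^2-(1-e)(1-\theta)\Delta_n.
\end{aligned}\tag{2.8}$$

**Step 2: convergence.** The condition defining $C_{n+1}$ is the affine inequality $2\langle x_n-y_n,w\rangle\le\|x_n\|^2-\|y_n\|^2$, and every $p\in\mathcal F$ satisfies it by (2.8). By induction, each $C_n$ is closed and convex and contains $\mathcal F$, so the iteration is well defined. Since $x_n=\operatorname{Proj}_{C_n}x_1$, (1.2) gives
$$\|x_1-x_n\|^2+\|x_n-w\|^2\le\|x_1-w\|^2,\quad\forall w\in C_n.\tag{2.9}$$
Taking $w=p$ shows that $\|x_1-x_n\|^2$ is bounded. Taking $w=x_m$ with $m\ge n$ gives
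$$\|x_n-x_m\|^2\le\|x_1-x_m\|^2-\|x_1-x_n\|^2.$$
Hence $\|x_1-x_n\|^2$ is nondecreasing and convergent, and $\{x_n\}$ is a Cauchy sequence. Let $q\in C$ be its limit.

As $x_{n+1}\in C_{n+1}$, we have $\|y_n-x_{n+1}\|\le\|x_n-x_{n+1}\|$, so $y_n\to q$. Now (2.8) forces $\Delta_n\to0$, that is, $v_n,z_n,u_n\to q$.

**Step 3: the limit.** The mappings $S$, $A$, and $B$ are continuous. From $(1-e)\|Su_n-x_n\|\le\|y_n-x_n\|\to0$ we get $Sq=q$. Dividing (2.2) by $s_n\ge c$ and (2.3) by $r_n\ge a$, and letting $n\to\infty$, we get
$$\langle-Bq-w^*,q-w\rangle\ge0,\quad\forall(w,w^*)\in\operatorname{Graph}(M),$$
$$\langle Aq,w-q\rangle\ge0,\quad\forall w\in C.$$
The first inequality gives $-Bq\in Mq$ by maximality, and the second says that $q\in\mathrm{VI}(C,A)$. Thus $q\in\mathcal F$. Finally, letting $n\to\infty$ in (2.9) gives
$$\|x_1-q\|^2+\|q-p\|^2\le\|x_1-p\|^2,\quad\forall p\in\mathcal F.$$
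So $q$ is the unique point of $\mathcal F$ nearest to $x_1$. □

**Remark 2.2** The proof dispenses with the following parts of the argument in [4]:

- Browder's demiclosedness principle, and Rockafellar's theorem that the sum of $A$ and the normal cone operator of $C$ is maximal monotone;
- weak compactness, Opial's condition, and the weak lower semicontinuity of the norm;
- the closedness and convexity of the three solution sets;
- the nonexpansiveness of $\operatorname{Proj}_C$ and $I-s_nB$, and the firm nonexpansiveness of $J_{s_n}$;
- the four separate proofs that $Bx_n-Bp$, $v_n-x_n$, $v_n-z_n$, and $u_n-z_n$ tend to zero.

Proving norm convergence first, as in [8, 9], does not by itself remove the last two items. That is the role of (2.5)–(2.8). An appeal to the general principles of [6, 7] would replace the short Cauchy argument, but it would leave the descent estimate to be proved and the weak cluster points to be identified. The enlargements of [10] are not needed either.

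Apart from continuity and the Lipschitz bound on $A$, the hypotheses on $S$, $A$, and $B$ were used only with one of the two points in $\mathcal F$. The same proof therefore gives the following.

**Corollary 2.3** *Theorem 2.1 remains true if the hypotheses on $S$, $A$, and $B$ are replaced by these: $S:C\to C$ and $B:C\to H$ are continuous, $A:C\to H$ is $\alpha$-Lipschitz continuous, and, for all $x\in C$ and $p\in\mathcal F$,*
$$\|Sx-p\|\le\|x-p\|,\qquad\langle Ax,x-p\rangle\ge0,\qquad\langle Bx-Bp,x-p\rangle\ge\beta\|Bx-Bp\|^2.$$
*In particular, $S$ may be continuous and quasi-nonexpansive, and $A$ may be $\alpha$-Lipschitz continuous and pseudomonotone.*

**Corollary 2.4** *If $B=0$ in Theorem 2.1, then* (b) *may be replaced by $s_n\ge c>0$.*

*Proof* Here $g=0$, so the first line of (2.6) gives $\langle x-v,v-p\rangle\ge0$. Hence (2.8) holds with $\theta=b\alpha$. The upper bound on $s_n$ was used nowhere else. □

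## 3 Applications

Let $f:H\to(-\infty,+\infty]$ be proper, convex, and lower semicontinuous. By Moreau [12], the subdifferential $\partial f$ is maximal monotone, and its resolvent $J_sx$ is the minimizer of $f+\|\cdot-x\|^2/(2s)$. The zeros of $\partial f$ are the minimizers of $f$. We first recover [4, Theorem 3.1].

**Theorem 3.1** *Let $f$ be as above with $\operatorname{argmin}f\neq\emptyset$, and let $s_n\ge c>0$. Take $x_1\in C_1=H$, put*
$$y_n=\operatorname*{argmin}_{z\in H}\Bigl\{f(z)+\frac{\|z-x_n\|^2}{2s_n}\Bigr\},$$
*and define $C_{n+1}$ and $x_{n+1}$ as in* (2.1). *Then $\{x_n\}$ converges strongly to $\operatorname{Proj}_{\operatorname{argmin}f}x_1$.*

*Proof* Apply Corollary 2.4 with $C=H$, $M=\partial f$, $A=0$, $S=I$, and $\alpha_n=0$. □

The next result extends [4, Theorem 3.2], where both mappings are nonexpansive.

**Theorem 3.2** *Let $S,T:C\to C$ be continuous and quasi-nonexpansive with $F(S)\cap F(T)\ne\emptyset$. Let $0<c\le s_n\le d<1$ and $0\le\alpha_n\le e<1$. Take $x_1\in C_1=C$, put*
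$$y_n=\alpha_nx_n+(1-\alpha_n)S\bigl((1-s_n)x_n+s_nTx_n\bigr),$$
*and define $C_{n+1}$ and $x_{n+1}$ as in* (2.1). *Then $\{x_n\}$ converges strongly to $\operatorname{Proj}_{F(S)\cap F(T)}x_1$.*

*Proof* Take $A=0$ and $B=I-T$, and let $M$ be the subdifferential of the indicator function of $C$, so that $J_s=\operatorname{Proj}_C$. Then $u_n=v_n=(1-s_n)x_n+s_nTx_n$. For $p\in C$, the inclusion $0\in Bp+Mp$ is equivalent to $p=\operatorname{Proj}_C(p-Bp)=Tp$, so $\mathcal F=F(S)\cap F(T)$.

For $p\in\mathcal F$ we have $Bp=0$, and expanding $\|(x-p)-Bx\|^2\le\|x-p\|^2$ gives $\langle Bx,x-p\rangle\ge\frac12\|Bx\|^2$. Corollary 2.3 now applies with $\beta=\frac12$. □
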